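# Complex Ensemble Method for Encrypted Logistic Regression With Partial Datasets of Logarithmic Size

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Ensemble gradient descent (GD) splits $n$ records into partial datasets, trains a model on each, and averages the models. It was proposed to make logistic regression cheaper under homomorphic encryption (HE). Since averaging does not remove bias, its guarantee needs more than $\sqrt n$ records per member and very small arithmetic errors. We overcome both restrictions by giving each record a random *complex* weight and computing over the complex numbers. Suppose that the records lie in the unit ball of $\mathbb R^d$, their second moment matrix is at least $I/\kappa$, and the maximum likelihood estimator (MLE) has bounded norm. Then $O(\kappa(d+\log n))$ records per member bring the average within any fixed multiple of $\sqrt{\kappa d/n}$ of the MLE in root mean square, outside an event of probability $n^{-3}$. For fixed $d$ and $2d+4\le\kappa\le n^{1/3}$, this size is optimal up to a constant among all methods that estimate the logistic model by adding results from disjoint partial datasets. In exact arithmetic, a variant needs an average number of iterations that does not grow with $n$. Finally, for the HE scheme HEAAN with discrete Gaussian rounding and encryption, $O(\log\log n)$ bits per level suffice for statistical efficiency when the model and the security level are fixed. The results are theoretical, and the constants are not optimized.

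**INDEX TERMS** Bias, complex weights, ensemble, gradient descent with errors, homomorphic encryption, logistic regression.

## I. INTRODUCTION

Logistic regression is often fitted to medical and financial records that cannot be disclosed. Homomorphic encryption (HE) lets a server fit the model without seeing them. The cost is governed by the ciphertext modulus, which grows with the number of sequential multiplications and with the precision of each.

Cheon, Kim, Kim and Song [5] proposed to lower this cost with an ensemble. Their method divides $n$ records into $B$ partial datasets of size $m=n/B$, runs gradient descent (GD) on each, and averages the results. The hope is that every member solves only a small problem to modest accuracy, while the average is as accurate as the maximum likelihood estimator (MLE) of all the data.

Two biases stand in the way. A member has a sampling bias of order $1/m$, so the guarantee is restricted to $B=o(\sqrt n)$. In that range, the $O(\log m)$ iterations of [5] are of the same order as the usual $O(\log n)$. Also, arithmetic errors may push all members in one direction, so a worst-case analysis needs errors of order $n^{-1/2}$. The optimal number of partitions and the extension to Nesterov's method were left open in [5].

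Both biases come from the second and higher moments of a perturbation. A real random variable with zero second moment is zero, but a nonzero complex random variable can satisfy $\mathbb E\xi^k=0$ for every $k\ge1$. The scheme HEAAN [4] used in [5] already computes on complex numbers, and its additions and multiplications are holomorphic. This paper develops that observation.

### A. OUR CONTRIBUTION

We propose *complex ensemble GD*, in which each record enters its member's gradient with a random complex weight. Most weights are close to $1\pm\mathrm i$. For an algorithm that is holomorphic and bounded in the weights, the bias of a member is then controlled by the probability of an atypical partial dataset (Theorem 1).

We apply this to records in the unit ball of $\mathbb R^d$ with second moment matrix at least $I/\kappa$ and an MLE of norm at most $R$. Constants depend only on $R$, but may be exponential in it.

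- **Size of partial datasets.** For $0<\theta\le1/8$, a size $m=O(\theta^{-4}\kappa(d+\log n))$ gives root mean square distance $O(\theta\sqrt{\kappa d/n})$ from the MLE, outside an event of probability $n^{-3}$ (Theorem 2). The data need not be random. In a fixed logistic model, the ensemble is asymptotically efficient whenever $B=o(n/\log n)$.
- **Optimality.** For fixed $d$ and $2d+4\le\kappa\le n^{1/3}$, no sum of estimators on disjoint partial datasets of size $o(\kappa\log n)$ attains the mean squared error $O(\kappa d/n)$ throughout the model (Theorem 4). The largest number of balanced partitions is therefore $\Theta(n/(\kappa\log n))$.
- **Iterations.** In exact arithmetic and for $B\ge\log n$, a variant has the same accuracy with $O(\kappa\log(1/\theta))$ iterations per member on average (Theorem 3). Its deepest members still run $O(\kappa\log n)$ iterations.
- **Precision.** With discrete Gaussian rounding and encryption, HEAAN evaluates the basic method with a scaling factor polynomial in $m$, the ring dimension and the noise parameters (Theorem 5). For a fixed model and security level, this is $O(\log\log n)$ bits per level. The proof uses no heuristic about the noise.

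The cancellation also holds for other analytic losses and for first-order methods that are stable under complex errors. This includes Nesterov's method on the ridge-regularized logistic loss (Section III-F).

### B. RELATED WORKS

Encrypted logistic regression based on HEAAN was implemented in [14]. Later work reduced the depth of an iteration [7] and analyzed convergence under polynomial approximation [26].

Zhang, Duchi and Wainwright [25] showed that plain averaging attains the centralized rate for $B=O(\sqrt n)$, and that a subsampling correction extends this to $B=O(n^{2/3})$; see also [19]. Corrections of any fixed order reduce bias to a power of $1/m$ [13]. For one Bernoulli parameter, exponentially small bias follows from the simulation of analytic functions by Nacu and Peres [16]. Unbiased estimators of minimizers exist [2], but their sample sizes have polynomial tails. Determinantal averaging [8] removes the bias of a matrix inversion. Other approaches use another round of communication [12] or a nonlinear aggregation rule [20]. Our basic method keeps ordinary GD and a single plain average.

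Several ingredients have precedents. Stefanski [21] and Novick and Stefanski [18] cancel Gaussian measurement error with imaginary noise. Random roots of unity cancel unwanted terms in streaming sketches [10]. Our weight distribution is a representing measure in the sense of function algebras [9]. To our knowledge, using such a measure with almost all of its mass at zero to remove the bias of data splitting is new. Theorem 3 uses multilevel Monte Carlo [11]. Theorem 4 combines the Hammersley–Chapman–Robbins inequality with the approximation-theoretic view of bias in [13].

Averaging low-precision real iterates converges to the optimum for quadratic losses, whereas its guarantee for other losses has an error floor [24]. For HEAAN, average-case noise is studied in [6], and [3] lowers modulus consumption by representing a number with several ciphertexts. Discrete Gaussians and randomized ciphertext operations are standard tools [1], [15]. We use them to cancel the higher complex moments of the error.

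### C. ROAD MAP

Section II fixes the setting. Section III presents the method, its guarantees and the lower bound. Section IV treats its evaluation in HEAAN, and Section V lists the remaining questions.

## II. BACKGROUNDS

We write $\|\cdot\|$ for the Euclidean or operator norm and $v^*$ for the conjugate transpose. The product $z^T\beta$ involves no conjugation. Unless stated otherwise, $c,C>0$ and the constants in $O(\cdot)$ depend only on $R$, and may change between occurrences. For an event $\mathcal G$, put $\|Y\|_{\mathcal G}=(\mathbb E[\|Y\|^2\mathbf 1_{\mathcal G}])^{1/2}$.

### A. LOGISTIC REGRESSION

Given records $(x_j,y_j)\in\mathbb R^d\times\{\pm1\}$, let $z_j=y_jx_j$. The MLE $\widehat\beta$ minimizes
$$f(\beta)=\frac1n\sum_{j=1}^n\log\big(1+e^{-z_j^T\beta}\big).$$
Its gradient is $-\frac1n\sum_jS(-z_j^T\beta)z_j$, where $S(\zeta)=1/(1+e^{-\zeta})$.

For $R\ge1$, we call the dataset *$(R,\kappa)$-regular* if the MLE exists and
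$$\|z_j\|\le1\ \text{ for all }j,\qquad \Sigma:=\frac1n\sum_jz_jz_j^T\succeq\frac I\kappa,\qquad\|\widehat\beta\|\le R.$$
Then $\|\Sigma\|\le1$ and $d\le\kappa$. The vectors $\tilde z_j=\Sigma^{-1/2}z_j$ satisfy
$$\|\tilde z_j\|^2\le\kappa,\qquad\frac1n\sum_j\tilde z_j\tilde z_j^T=I.\tag{1}$$

### B. APPROXIMATION OF THE SIGMOID

Consider the rectangles
$$U=\{|\mathrm{Re}\,\zeta|\le2R+1,\ |\mathrm{Im}\,\zeta|\le1\},\qquad U_+=\{|\mathrm{Re}\,\zeta|\le2R+2,\ |\mathrm{Im}\,\zeta|\le3/2\}.$$
On $U_+$ we have $\mathrm{Re}\,e^{-\zeta}>0$, so $|S|\le1$. On $U$, the formula $S'(\zeta)=1/(4\cosh^2(\zeta/2))$ gives $|S'|\le1/3$ and $|\arg S'|\le1$. Hence $\nu:=\frac12\min_U\mathrm{Re}\,S'$ is positive.

We call $P$ *admissible* if it is holomorphic near $U_+$, real on the real axis, and satisfies $|P-S|\le n^{-2}$ on $U_+$. For $n\ge C$, Cauchy's estimates give
$$|P|\le2,\qquad|P'|\le1,\qquad\mathrm{Re}\,P'\ge\nu,\qquad|P''|\le C\qquad\text{on }U.\tag{2}$$

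The sigmoid itself is admissible. To obtain an admissible polynomial, put $A_1=2R+4$, $A_2=1+e^{2R+2}$ and $y=1-(1+e^{-\zeta})/A_2^2$. On $U_+$ we have $|\zeta|\le A_1$ and $|y|^2\le1-A_2^{-2}$, and
$$e^{-\zeta}=\sum_{k\ge0}\frac{A_1^k}{k!}\Big(\frac{-\zeta}{A_1}\Big)^k,\qquad S(\zeta)=A_2^{-2}\sum_{k\ge0}y^k.\tag{3}$$
Truncate both series after $O(\log n)$ terms, and compute powers and sums by binary trees. This gives an admissible polynomial with a circuit of size $O(\log n)$ and depth $O(\log\log n)$. All its wire values are $O(1)$ on $U_+$.

### C. CONCENTRATION

We use two standard facts [23]. Bernstein's inequality states that independent centered real variables $X_j$, bounded by $a$ and with total variance $V$, satisfy
$$\Pr\Big(\Big|\sum_jX_j\Big|>s\Big)\le2\exp\Big(-\frac{s^2}{2V+2as/3}\Big).$$
Also, the unit sphere of $\mathbb C^d$ has a $1/4$-net of size at most $9^{2d}$. The norm of a vector, matrix or Hermitian matrix is at most twice the largest modulus of its linear, bilinear or quadratic form on this net.

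## III. ENSEMBLE APPROACH WITH COMPLEX WEIGHTS

Throughout, $B$ is a positive integer, $m=n/B$, $0<\theta\le1/8$ and $W=\theta^{-2}$.

### A. COMPLEX ENSEMBLE GRADIENT DESCENT

Assign each record $j$ independently to a uniformly random member $\pi(j)\in\{1,\dots,B\}$, and give it an independent weight $u_j$. Member $b$ then trains on the whole dataset with the weights
$$w^b_j=Bu_j\mathbf 1\{\pi(j)=b\}.$$
Standard training corresponds to the weight vector $\mathbf 1=(1,\dots,1)$.

The ordinary ensemble has $u_j=1$, so $\mathbb E(w_j^b-1)^2=B-1$. This moment causes its bias. We instead require
$$\mathbb E(w^b_j)^k=1\quad\text{for all }k\ge0,\tag{4}$$
which means $\mathbb Eu_j^k=B^{1-k}$ for all $k\ge1$.

To construct such a weight, put $\tau=\sqrt{1-1/B}$, $\epsilon=16/W^3$ and
$$c_k=\frac{B^{1-k}-(1-\epsilon)\,\mathrm{Re}\big((1+\mathrm i\tau)^k\big)}{\epsilon W^k}.$$
With probability $1-\epsilon$, let $u=1\pm\mathrm i\tau$ with a uniform sign. Otherwise let $u=We^{\mathrm i\varphi}$, where $\varphi\in[0,2\pi)$ has density
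$$\frac1{2\pi}\Big(1+2\sum_{k\ge1}c_k\cos k\varphi\Big).$$

We have $c_1=1/W$ and $c_2=1/(BW^2)$. For $k\ge3$, we have $|c_k|\le(1+2^{k/2})/(\epsilon W^k)\le2^{k-1}/(\epsilon W^k)$. Since $W\ge64$, it follows that $\sum_k|c_k|<1/2$, so the density is positive. The identity $\mathbb Ee^{\mathrm ik\varphi}=c_k$ gives the required moments. Moreover, $\mathbb E|u|^2\le2+\epsilon W^2$ and $\mathbb E(\mathrm{Re}\,u-1)^2\le\epsilon(W+1)^2$. This proves the following.

**Lemma 1:** *These weights satisfy (4), and*
$$|u|\le W,\qquad\mathbb E|u|^2\le4,\qquad\mathbb E(\mathrm{Re}\,u-1)^2\le17\theta^2.$$

The last bound places almost all of the added variance in the imaginary part, which is discarded at the end.

---

**Algorithm 1** Complex Ensemble GD

**Input:** records $z_1,\dots,z_n$, parameters $B,\theta$, admissible $P$, learning rate $\gamma$, number of iterations $T$

1. Draw $\pi(j)$ and $u_j$ for every $j$.
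2. For each $b$, set $\beta_b^{(0)}=0$. For $t=0,\dots,T-1$, compute
$$\beta_b^{(t+1)}=\beta_b^{(t)}+\frac\gamma m\sum_{j:\pi(j)=b}u_jP\big(-z_j^T\beta_b^{(t)}\big)z_j.$$

**Output:** $\widetilde\beta=\mathrm{Re}\,\frac1B\sum_b\beta_b^{(T)}$

---

### B. MEAN VALUE PROPERTY OF THE ENSEMBLE

By (4) and independence, every polynomial $F$ satisfies $\mathbb EF(w^b)=F(\mathbf 1)$. A training algorithm, however, may be singular or enormous at atypical weights. We therefore need a local version of this identity, together with a variance bound.

Let $\|\cdot\|_\circ$ be a seminorm on $\mathbb C^n$. Suppose that
$$F:\{w:\|w-\mathbf 1\|_\circ<1\}\to\mathbb C^d\ \text{ is holomorphic, real at real }w,\ \text{ and }\ \|F-F(\mathbf 1)\|\le M.\tag{5}$$
With $\mathbf e_j$ the coordinate vectors, put $a_j=n\|\mathbf e_j\|_\circ$ and $\bar a^2=\frac1n\sum_ja_j^2$. Assume that $\max_ja_j\le\theta^3m/2$.

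We reveal the records one at a time. Let $w^{b,j}=(w^b_1,\dots,w^b_j,1,\dots,1)$. Let $\mathcal G_j$ be the event that $\|w^{b,k}-\mathbf 1\|_\circ\le\theta$ for all $b$ and all $k\le j$.

On $\mathcal G_{j-1}$, consider
$$\phi(\zeta)=F\big(w^{b,j-1}+(\zeta-1)\mathbf e_j\big).$$
For $|\zeta|\le BW$ we have $\|(\zeta-1)\mathbf e_j\|_\circ\le2Wa_j/m\le\theta$. The argument of $F$ thus stays within $2\theta$ of $\mathbf 1$, and the Taylor series of $\phi$ at zero converges uniformly on this disc. By (4), the conditional mean of $\phi(w^b_j)$ is $\phi(1)$.

Define $X_j^b=F(w^{b,j})-F(w^{b,j-1})$ on $\mathcal G_{j-1}$, and $X_j^b=0$ elsewhere. We have shown that these are martingale differences, for a filtration common to all members. The sum $\sum_jX_j^b$ telescopes, so its norm is at most $M$. On $\mathcal G_n$ it equals $F(w^b)-F(\mathbf 1)$. Since it has mean zero,
$$\big\|\mathbb E\big[(F(w^b)-F(\mathbf 1))\mathbf 1_{\mathcal G_n}\big]\big\|\le M\Pr(\mathcal G_n^c).\tag{6}$$

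Next we bound the increments. The vector $\psi_j=\partial_jF(\mathbf 1)$ is real. Cauchy's estimate gives $\|\psi_j\|\le Ma_j/n$, and $\|\partial_jF(w)\|\le2Ma_j/n$ whenever $\|w-\mathbf 1\|_\circ\le1/2$. For $\|w-\mathbf 1\|_\circ\le2\theta$, apply the Schwarz lemma to $s\mapsto\partial_jF(\mathbf 1+s(w-\mathbf 1))-\psi_j$ on $|s|\le1/(4\theta)$. This yields
$$\|\partial_jF(w)-\psi_j\|\le12\theta Ma_j/n.$$
Integrating in the $j$-th coordinate, we obtain on $\mathcal G_{j-1}$
$$\|X_j^b-(w_j^b-1)\psi_j\|\le12\theta Ma_j|w^b_j-1|/n.$$

Each record belongs to exactly one member. Hence $\frac1B\sum_b(w_j^b-1)=u_j-1$ and $\frac1B\sum_b|w_j^b-1|\le|u_j|+1$, so
$$\Big\|\mathrm{Re}\,\frac1B\sum_bX_j^b\Big\|\le\frac{Ma_j}n\Big(|\mathrm{Re}\,u_j-1|+12\theta(|u_j|+1)\Big).$$
By Lemma 1, the last factor has root mean square at most $41\theta$. Martingale differences are orthogonal, and therefore
$$\Big\|\mathrm{Re}\,\frac1B\sum_bF(w^b)-F(\mathbf 1)\Big\|_{\mathcal G_n}\le\frac{41\,\theta M\bar a}{\sqrt n}.\tag{7}$$

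If only the first $B'$ members are averaged, the $j$-th increment has norm at most
$$\frac{2Ma_j}n\Big(\frac B{B'}|u_j|\mathbf 1\{\pi(j)\le B'\}+1\Big).$$
The last factor has root mean square at most $3\sqrt{B/B'}$, which gives
$$\Big\|\frac1{B'}\sum_{b\le B'}F(w^b)-F(\mathbf 1)\Big\|_{\mathcal G_n}\le6\sqrt{\frac B{B'}}\,\frac{M\bar a}{\sqrt n}.\tag{8}$$

We have established the following general statement.

**Theorem 1:** *Let $F$ satisfy (5), and let $\max_ja_j\le\theta^3m/2$. With the weights of Lemma 1, each member satisfies the bias bound (6), the ensemble satisfies (7), and the first $B'$ members satisfy (8) for every $1\le B'\le B$.*

### C. STATISTICAL GUARANTEE FOR LOGISTIC REGRESSION

Fix an $(R,\kappa)$-regular dataset and an admissible $P$. Set
$$\gamma=\frac\nu{16},\qquad\mu=\frac{\nu^2}{64},\qquad T=\Big\lceil\frac{4\kappa\log n}\mu\Big\rceil.\tag{9}$$
For a sufficiently large $C$, assume that
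$$m\ge C\theta^{-4}\kappa(d+\log n).\tag{10}$$
In particular, $n$ is large and $\kappa,\theta^{-4}\le m\le n$. We now verify the hypotheses of Theorem 1.

#### 1) STABILITY UNDER COMPLEX WEIGHTS

Let $D=\{\beta\in\mathbb C^d:\|\mathrm{Re}\,\beta\|\le2R+1,\ \|\mathrm{Im}\,\beta\|\le1\}$. This set is convex, and $-z_j^T\beta\in U$ on it. Define
$$g_w(\beta)=\frac1n\sum_jw_jP(-z_j^T\beta)\tilde z_j,\qquad\Gamma_w(\beta)=\frac1n\sum_jw_jP'(-z_j^T\beta)\tilde z_j\tilde z_j^T.$$
A weighted GD step is $\Phi_w(\beta)=\beta+\gamma\Sigma^{1/2}g_w(\beta)$, with Jacobian $I-\gamma\Sigma^{1/2}\Gamma_w(\beta)\Sigma^{1/2}$. Write $\beta^{(t)}(w)$ for its iterates from zero, so that $\beta_b^{(t)}=\beta^{(t)}(w^b)$.

Suppose that a matrix $\Gamma$ satisfies
$$\|\Gamma\|\le2,\qquad\mathrm{Re}(y^*\Gamma y)\ge\tfrac\nu2\|y\|^2\quad\text{for all }y.\tag{11}$$
For $v,h\in\mathbb C^d$ and $y=\Sigma^{1/2}v$, expanding the square gives
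$$\begin{aligned}\|v-\gamma\Sigma^{1/2}(\Gamma y-h)\|^2&\le\|v\|^2-\gamma\nu\|y\|^2+2\gamma\|y\|\|h\|+8\gamma^2\|y\|^2+2\gamma^2\|h\|^2\\&\le(1-\mu/\kappa)\|v\|^2+\|h\|^2.\end{aligned}\tag{12}$$
The second line uses $2\gamma\|y\|\|h\|\le\mu\|y\|^2+\|h\|^2/4$ and $\|y\|^2\ge\|v\|^2/\kappa$.

Condition (11) is preserved by averaging along a segment. Thus, if $\Gamma_w$ satisfies it throughout $D$, then
$$\|\Phi_w(\beta)-\Phi_w(\beta')\|\le(1-\mu/\kappa)^{1/2}\|\beta-\beta'\|\qquad(\beta,\beta'\in D).\tag{13}$$

By (1) and (2), $\|\Gamma_{\mathbf 1}\|\le1$ and $\mathrm{Re}(y^*\Gamma_{\mathbf 1}y)\ge\nu\|y\|^2$ on $D$. Let $\bar\beta^{(t)}$ be the standard real GD iterates, with $w=\mathbf 1$ and $P=S$. Applying (13) inductively with the fixed point $\widehat\beta$ gives
$$\|\bar\beta^{(t)}\|\le2R,\qquad\|\bar\beta^{(T)}-\widehat\beta\|\le Rn^{-2}.$$

We choose the seminorm
$$\|\xi\|_\circ=\frac{32}\nu\max\Big\{\sqrt\kappa\,\max_{t<T}\|g_\xi(\bar\beta^{(t)})\|,\ \sup_{\beta\in D}\|\Gamma_\xi(\beta)\|\Big\}.$$
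Let $\|w-\mathbf 1\|_\circ<1$. Then $\Gamma_w=\Gamma_{\mathbf 1}+\Gamma_{w-\mathbf 1}$ satisfies (11) on $D$, so (13) holds.

While $\beta^{(t)}(w)\in D$, the difference $v_t=\beta^{(t)}(w)-\bar\beta^{(t)}$ obeys
$$v_{t+1}=v_t-\gamma\Sigma^{1/2}\big(\Gamma\Sigma^{1/2}v_t-h_t\big).$$
Here $\Gamma$ is a segment average of $\Gamma_w$, and
$$h_t=g_{w-\mathbf 1}(\bar\beta^{(t)})+\frac1n\sum_j(P-S)(-z_j^T\bar\beta^{(t)})\,\tilde z_j.$$
By (1) and Cauchy–Schwarz, the last term has norm at most $n^{-2}$. Summing (12) gives $\|v_t\|\le\sqrt{\kappa/\mu}\,\max_{k<t}\|h_k\|$, and hence
$$\|\beta^{(t)}(w)-\bar\beta^{(t)}\|\le\tfrac14\|w-\mathbf 1\|_\circ+Cn^{-3/2}\le\tfrac12.\tag{14}$$

By induction, all iterates up to $T$ stay in the interior of $D$. Each map $w\mapsto\beta^{(t)}(w)$ therefore satisfies (5) with $M=1$. Finally, $a_j\le C\sqrt\kappa\,\|\tilde z_j\|$, so (1) and (10) give
$$\max_ja_j\le C\kappa\le\theta^3m/2,\qquad\bar a^2\le C\kappa d.\tag{15}$$

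#### 2) PROBABILITY OF STABILITY

Fix $b$ and $k$, and put $\xi=w^{b,k}-\mathbf 1$. Its coordinates are independent and centered, with
$$|\xi_j|\le2BW,\qquad\mathbb E|\xi_j|^2\le4B,\qquad\mathbb E|\xi_j|\le3.$$
Let $\alpha_j$ be fixed complex numbers with $|\alpha_j|\le2\kappa$ and $\frac1n\sum_j|\alpha_j|^2\le4\kappa$. The terms $\xi_j\alpha_j/n$ are bounded by $4W\kappa/m$ and have total variance at most $16\kappa/m$. For any constant $c_0\in(0,1)$, Bernstein's inequality for the real and imaginary parts gives
$$\Pr\Big(\Big|\frac1n\sum_j\xi_j\alpha_j\Big|>c_0\theta\Big)\le4e^{-c\theta^3m/\kappa},\tag{16}$$
where $c$ depends on $c_0$. The same holds with $|\xi_j|-\mathbb E|\xi_j|$ in place of $\xi_j$.

Let $v,v'$ range over a $1/4$-net of the unit sphere. Let $\beta$ range over a $c_0\theta$-net of $D$, of size at most $(C/\theta)^{2d}$. We apply (16) to
$$\alpha_j=\sqrt\kappa\,P(-z_j^T\bar\beta^{(t)})\,\tilde z_j^Tv\qquad\text{and}\qquad\alpha_j=P'(-z_j^T\beta)(\tilde z_j^Tv)(\tilde z_j^Tv').$$
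We apply its second version to $\alpha_j=|\tilde z_j^Tv|^2$. All three choices are permitted by (1) and (2).

If none of these deviations occurs, the third family gives $\|\frac1n\sum_j|\xi_j|\tilde z_j\tilde z_j^T\|\le8$. Since $|P''|\le C$, Cauchy–Schwarz then shows that $\Gamma_\xi$ is $C$-Lipschitz on $D$. The first two families now give $\|\xi\|_\circ\le Cc_0\theta$, which is at most $\theta$ for small $c_0$.

Over all $b$ and $k$, we have used at most $CnBT(C/\theta)^{6d}$ events. Also, a member receives more than $2m$ records with probability at most $2e^{-m/3}$. Let $\mathcal G$ be the intersection of $\mathcal G_n$ with the event that no member does so. By (10),
$$\Pr(\mathcal G^c)\le e^{-c\theta^3m/\kappa}\le n^{-3}.\tag{17}$$

#### 3) DISTANCE FROM THE MLE

Apply (7) to $F=\beta^{(T)}$ and use (15). By (14), $\|F(\mathbf 1)-\widehat\beta\|\le Cn^{-3/2}$, which is absorbed in the resulting bound. This proves our main theorem.

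**Theorem 2:** *Let the dataset be $(R,\kappa)$-regular, let $P$ be admissible, and let $0<\theta\le1/8$. Suppose that $m\ge C\theta^{-4}\kappa(d+\log n)$. Then Algorithm 1 with the parameters (9) satisfies*
$$\|\widetilde\beta-\widehat\beta\|_{\mathcal G}\le C\theta\sqrt{\frac{\kappa d}n},\tag{18}$$
*where $\Pr(\mathcal G)\ge1-n^{-3}$. The only randomness is that of the partition and the weights.*

#### 4) RANDOM DATA

Let $\mathcal P(R,\kappa,d)$ be the set of distributions with
$$\|x\|\le1,\qquad\Sigma_0:=\mathbb Exx^T\succeq I/\kappa,\qquad\Pr(y\mid x)=S(yx^T\beta^\star),\qquad\|\beta^\star\|\le R.$$
Draw $n$ independent records from one of them. The vector $v_0=\Sigma_0^{-1/2}\nabla f(\beta^\star)$ is centered, and $\mathbb E\|v_0\|^2\le d/n$.

Put $c_1=S'(R+1)/2$. A unit projection of $\Sigma_0^{-1/2}x$ has second moment one and is bounded by $\sqrt\kappa$. Bernstein's inequality on a net therefore gives
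$$\Sigma\succeq\Sigma_0/2,\qquad\|v_0\|<c_1/\sqrt\kappa,$$
except with probability $C^de^{-cn/\kappa}\le n^{-3}$.

On this event, $\nabla^2f\succeq c_1\Sigma_0$ within distance one of $\beta^\star$. Thus, for real $v$ with $\|v\|\le1$,
$$v^T\nabla f(\beta^\star+v)\ge\|\Sigma_0^{1/2}v\|\Big(\frac{c_1\|v\|}{\sqrt\kappa}-\|v_0\|\Big).$$
This is positive when $\|v\|=1$. Hence the MLE lies inside that ball, and $\|\widehat\beta-\beta^\star\|\le\sqrt\kappa\|v_0\|/c_1$. The dataset is $(R+1,2\kappa)$-regular, so Theorem 2 applies with these parameters.

To control the exceptional events, let a member return zero if it has more than $2m$ records or if an iterate leaves $D$. This *guarded* algorithm agrees with Algorithm 1 on $\mathcal G$, and its output is always bounded. We obtain the following.

**Corollary 1:** *Under (10), the guarded algorithm satisfies $\mathbb E\|\widetilde\beta-\beta^\star\|^2\le C\kappa d/n$ throughout $\mathcal P(R,\kappa,d)$. For a fixed distribution in this class and $B=o(n/\log n)$, letting $\theta\to0$ slowly enough gives $\sqrt n(\widetilde\beta-\widehat\beta)\to0$ in probability, with or without the guard. The ensemble then has the same limiting normal law as the MLE.*

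### D. NUMBER OF ITERATIONS

Theorem 1 applies to every iterate, so the late iterations can be left to a few members. Put
$$t_0=\Big\lceil\frac{2\kappa}\mu\log\frac1\theta\Big\rceil,\qquad s=\Big\lceil\frac{2\kappa}\mu\log4\Big\rceil,\qquad t_l=\min\{T,t_0+ls\},\qquad B_l=\lceil4^{-l}B\rceil.$$
Only the first $B_l$ members continue to iteration $t_l$. The output is
$$\widetilde\beta_{\rm ml}=\mathrm{Re}\Big[\frac1B\sum_b\beta_b^{(t_0)}+\sum_{l\ge1}\frac1{B_l}\sum_{b\le B_l}\big(\beta_b^{(t_l)}-\beta_b^{(t_{l-1})}\big)\Big].$$

Let $F_l=\beta^{(t_l)}-\beta^{(t_{l-1})}$, which vanishes once $t_{l-1}=T$. Otherwise, apply (13) $t_{l-1}$ times to the points $\beta^{(t_l-t_{l-1})}(w)$ and $0$. For $\|w-\mathbf 1\|_\circ<1$, this gives
$$\|F_l(w)\|\le(2R+1)(1-\mu/\kappa)^{t_{l-1}/2}\le C\theta4^{-l}.$$
By (8), the $l$-th correction differs from $F_l(\mathbf 1)$ by at most $C\theta2^{-l}\sqrt{\kappa d/n}$ in $\|\cdot\|_{\mathcal G}$. The first average is covered by (7). The values at $w=\mathbf 1$ telescope to $\beta^{(T)}(\mathbf 1)$, and the error bounds form a geometric series.

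The members perform at most $Bt_0+Bs/3+T$ iterations in total. This proves the following.

**Theorem 3:** *Under the hypotheses of Theorem 2 and in exact arithmetic, $\widetilde\beta_{\rm ml}$ also satisfies (18). If $B\ge\log n$, the average number of iterations per member is $O(\kappa\log(1/\theta))$. The maximum is $T=O(\kappa\log n)$.*

### E. OPTIMAL NUMBER OF PARTITIONS

We now allow arbitrary local estimators. An *additive ensemble of size $m$* outputs $\sum_bY_b$, where $Y_b\in\mathbb R^d$ depends on the data only through the $b$-th of some disjoint sets of at most $m$ records. The sets and the estimators may use shared randomness that is independent of the data.

Let $\kappa\ge2d+4$. Suppose that such an ensemble has mean squared error at most $n^{-1/2}$ throughout $\mathcal P(1,\kappa,d)$.

For $s\in[1,2]$, define a distribution as follows. The records $(\mathbf e_1,1)$ and $(\mathbf e_1,-1)$ have probabilities $s/\kappa$ and $1/\kappa$. Each $(\mathbf e_j,\pm1)$ with $2\le j\le d$ has probability $1/(2\kappa)$. The remaining mass, which is at least $1/2$, is divided equally between $(0,1)$ and $(0,-1)$. This distribution lies in $\mathcal P(1,\kappa,d)$, with $\beta^\star=(\log s)\mathbf e_1$.

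Put $k=\lfloor(\log n)/16\rfloor$ and $s_j=1+j/k$ for $0\le j\le k$. By averaging, we can fix the shared randomness so that the root mean square error at every $s_j$ is at most
$$\varepsilon=\sqrt{k+1}\,n^{-1/4}.$$
The $Y_b$ are now independent. We keep only their first coordinates and discard the index of that coordinate.

The mean $p(s)=\sum_b\mathbb E_sY_b$ is a polynomial in $s$. So is the likelihood ratio $L_s$ of one record relative to $s=1$. For every complex $s$, direct calculation gives
$$\mathbb E_1L_s=1,\qquad\mathbb E_1|L_s|^2\le1+2|s-1|^2/\kappa.$$
Apply Cauchy–Schwarz within each set, and then over the at most $n$ nonempty sets. This yields
$$|p(s)-p(1)|\le\sum_b\sqrt{\mathrm{Var}_1Y_b}\;e^{m|s-1|^2/\kappa}\le\varepsilon\sqrt n\,e^{m|s-1|^2/\kappa}.\tag{19}$$

The $k$-th finite difference of a smooth real function on $s_0,\dots,s_k$ is $k^{-k}$ times its $k$-th derivative at some point of $[1,2]$. We estimate this difference for three functions.

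- For $\log s$, its modulus is at least $(k-1)!/(2k)^k\ge(2e)^{-k}/k$.
- For $p(s)-\log s$, its modulus is at most $2^k\varepsilon$.
- For $p(s)$, Cauchy's estimate with radius $r$ and (19) bound it by $\varepsilon\sqrt n\,e^{m(r+1)^2/\kappa}r^{-k}$.

Combining these with $k\sqrt{k+1}\le2^k$, we get
$$1\le n^{-1/4}(8e)^k+n^{1/4}(4e/r)^ke^{m(r+1)^2/\kappa}.$$
The first term tends to zero. With $r=4e^9$, the second is at most $e^8n^{-1/4}e^{m(r+1)^2/\kappa}$. Taking logarithms gives the lower bound.

**Theorem 4:** *There are absolute constants $c,n_0>0$ with the following property. If $n\ge n_0$ and $\kappa\ge2d+4$, every additive ensemble with mean squared error at most $n^{-1/2}$ throughout $\mathcal P(1,\kappa,d)$ has size $m\ge c\kappa\log n$.*

*Remark 1:* The guarded algorithm is an additive ensemble of size $2m$. Fix $d$ and $R$, and let $2d+4\le\kappa\le n^{1/3}$. By Corollary 1 and Theorem 4, the least size that attains mean squared error $O(\kappa d/n)$ is $\Theta(\kappa\log n)$. Equivalently, the largest number of balanced partitions is $\Theta(n/(\kappa\log n))$.

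### F. OTHER LOSSES AND OPTIMIZERS

A stability bound for a method with complex errors is enough to apply Theorem 1.

Let $D'\subset\mathbb C^d$ be open, convex and contained in the ball of radius $R$. Suppose that the gradients $g_1,\dots,g_n$ of the individual losses are holomorphic on $D'$, real at real points, bounded by $G$, and $G$-Lipschitz. Consider a method whose queries and output are fixed real affine functions of the earlier gradient answers. Call it *$E$-stable* if its queries and output stay in $D'$ whenever each answer has a complex error of norm at most $E$ relative to $\frac1n\sum_jg_j$.

Take
$$\|\xi\|_\circ=E^{-1}\sup_{\beta\in D'}\Big\|\frac1n\sum_j\xi_jg_j(\beta)\Big\|.$$
When $\|w-\mathbf 1\|_\circ<1$, the weighted run is a run with errors at most $E$. Its output therefore satisfies (5) with $M=2R$, and $a_j\le G/E$.

For the probability of $\mathcal G_n$, apply (16) to $\alpha_j=v^Tg_j(\beta)$ on nets, with $\kappa$ replaced by a constant. The second version of (16) gives $\frac1n\sum_j|\xi_j|\le4$. The weighted sum is then $4G$-Lipschitz, which extends the bound from the net to $D'$. Theorem 1 now gives the following.

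**Corollary 2:** *For such losses and an $E$-stable method, let $m\ge C\theta^{-4}(d+\log n)$, where $C=C(R,G,E)$. Outside an event of probability $n^{-3}$, the real part of the ensemble average is within $C\theta/\sqrt n$ of the full-data output in root mean square.*

*Remark 2:* Consider Nesterov's constant-momentum method [17], started at zero, on $f(\beta)+\frac\ell2\beta^T\beta$ with $\|z_j\|\le1$. It is $E$-stable, with $D'$ and $E$ depending on $\ell>0$ but not on the data or the number of iterations.

Indeed, its exact states are uniformly bounded and converge at a uniform linear rate. Take for $D'$ the complex unit neighborhood of a real ball containing all exact queries and iterates. The linearization at the minimizer splits orthogonally into $2\times2$ blocks, drawn from a compact family with spectral radii below one. Hence some fixed number $k$ of steps halves the distance to the fixed state on a small complex ball of radius $r$, with all queries inside $D'$. The exact state is within $r/2$ of the fixed state after a fixed number $k'$ of steps. It suffices to choose $E$ so that errors displace the state by at most $r/2$ during $\max\{k,k'\}$ steps.

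## IV. IMPLEMENTATION BASED ON HEAAN

We now make the errors of HEAAN cancel in the same way as the sampling errors. This section specifies and analyzes the encrypted computation. We report no experiments, and we treat all sampling as exact.

### A. GAUSSIAN ROUNDING

Let $K$ be a positive integer. To round $x\in\mathbb C$, choose $Z\in\mathbb Z[\mathrm i]$ with $|Z-x|\le K$, with probability proportional to $e^{-\pi|Z-x|^2/K}$. We call $\xi=Z-x$ an *elementary error*.

For $0\le k\le K$, put $h_k(\zeta)=(\zeta/K)^ke^{-\pi|\zeta|^2/K}$. Since $\zeta^k$ is a homogeneous harmonic polynomial, Hecke's identity [22, Ch. IV] gives the Fourier transform
$$\widehat h_k(\eta)=K(-\mathrm i\eta)^ke^{-\pi K|\eta|^2}.$$
For $t\ge1$ we have $t^ke^{-\pi Kt^2}\le e^{-K}e^{-Kt^2}$. We apply Poisson summation and use this inequality twice: with $t=|\eta|$ for the nonzero frequencies, and with $t=|Z-x|/K$ for the omitted points. Uniformly in $x$, the result is
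$$\sum_{|Z-x|\le K}h_k(Z-x)=K\,\mathbf 1\{k=0\}+O(Ke^{-K}).$$
Thus $\mathbb E(\xi/K)^k=O(e^{-K})$ for $1\le k\le K$.

Now write a vector-valued polynomial as $\phi(\zeta)=\sum_k\phi_k(\zeta/K)^k$. If $\|\phi\|\le M$ on $|\zeta|\le2K$, then $\|\phi_k\|\le M2^{-k}$. Using the moment bound for $k\le K$ and $|\xi|\le K$ for $k>K$, we obtain the following.

**Lemma 2:** *For every $x$ and every such $\phi$, of any degree, $\|\mathbb E\phi(\xi)-\phi(0)\|\le C2^{-K}M$, where $C$ is absolute.*

### B. HEAAN WITH GAUSSIAN ROUNDING

Let $\mathcal R=\mathbb Z[X]/(X^N+1)$, where $N\ge4$ is a power of two. Identifying $X^{N/2}$ with $\mathrm i$ gives
$$\mathcal R=\mathbb Z[\mathrm i][X]/(X^{N/2}-\mathrm i).$$
The slot map $\sigma$ evaluates a polynomial at the $N/2$ roots of $X^{N/2}=\mathrm i$. It is multiplicative and *complex linear* in the $N/2$ coefficients. Let $\lfloor a\rceil_K$ denote independent Gaussian rounding of these coefficients.

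The moduli are $q=q_0\Delta^l$, where $\Delta$ is the integer scaling factor, and $Q$ is the largest of them. The keys are those of [4]:
$$\mathsf{pk}=(-as+e,\ a)\bmod Q,\qquad\mathsf{evk}=(-a's+e'+Qs^2,\ a')\bmod Q^2.$$
Fix the keys, and let $H\ge1$ bound all slots of $s,e,e'$. We say that a ciphertext $(c_0,c_1)$ *carries* $x\in\mathbb C^{N/2}$ if
$$c_0+c_1s\equiv\sigma^{-1}(\Delta x)\pmod q.$$

The operations are as follows, where each $\rho$ denotes the error of one polynomial rounding.

- **Encoding.** Encode $x$ as $\mathfrak m=\lfloor\sigma^{-1}(\Delta x)\rceil_K$. A public constant is treated as the ciphertext $(\mathfrak m,0)$.
- **Encryption.** Draw $v,e_0,e_1$ independently as $\lfloor0\rceil_K$, and output $v\cdot\mathsf{pk}+(\mathfrak m+e_0,e_1)$. This adds the error $ve+e_0+e_1s$.
- **Addition and reduction to a smaller modulus.** These add no error.
- **Multiplication.** Form the usual triple $(d_0,d_1,d_2)$, for which $d_0+d_1s+d_2s^2$ is the product of the two decryptions modulo $q$. Replace $d_2$ by $\tilde d_2=d_2-q\lfloor d_2/q\rceil_K=-q\rho$. Output $(d_0,d_1)+\lfloor Q^{-1}\tilde d_2\,\mathsf{evk}\rceil_K$. This adds the error $-(q/Q)\rho e'+\rho_0+\rho_1s$.
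- **Rescaling.** After each multiplication, output $\lfloor\mathsf{ct}/\Delta\rceil_K\bmod q/\Delta$. This divides the decryption by $\Delta$ and adds $\rho_0'+\rho_1's$.

Thus the carried vectors follow the intended circuit, with an additive error at each input and each multiplication. Each such error is a sum of at most $5N/2$ terms $\xi\alpha$. Here $\xi$ is an elementary error, and $\alpha$ is a fixed vector with $\|\alpha\|_\infty\le H/\Delta$.

Key generation is unchanged, and evaluation uses only public information. Encryption is ring-LWE encryption with Gaussian randomness. Its truncation is negligible when $K$ is at least the security parameter.

### C. ENSEMBLE GD WITH ERRORS AND ITS ACCURACY

Use the polynomial from (3), and fix a partition and weights in $\mathcal G$. Assume that $N/2$ divides $B$. Put one member in each slot, so that the members form $J=2B/N$ groups, and pad each partial dataset with zero records to size $\lfloor2m\rfloor$. Every group is encoded, encrypted and evaluated with its own randomness. No rotation is needed.

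For each coordinate of the model, the server adds the $J$ output ciphertexts. The real part of the average of the slots is the constant coefficient of a plaintext. The key holder therefore divides this coefficient by $\Delta J$. We call the resulting vector $\widetilde\beta_{\rm HE}$.

We first prove a crude bound that holds for *arbitrary* complex elementary errors of modulus at most $2K$. The error at one gate is then at most $E=5NKH/\Delta$.

One iteration has depth $O(\log m)$ in binary additions and multiplications. At any $\beta\in D$, all exact inputs to its multiplications are $O(1)$, because $|\gamma u_j/m|\le1$. While errors remain below one, each layer enlarges them by at most a constant factor. An iteration therefore computes $\Phi_{w^b}(\beta)$ with error at most $m^CE$. This includes the errors in the encrypted records and the encoded constants.

By (13), these errors accumulate by a factor of at most $2\kappa/\mu$. By (14), the iterates stay in $D$ as long as the accumulated error is at most $1/2$. Hence, if $\Delta\ge HKN^2m^C$ with $C$ large enough, every member ends within
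$$E'=\frac1{mN}$$
of its exact value. In particular, $q_0\ge C\Delta B$ prevents wraparound in the final constant coefficient.

Let $Y$ be the average deviation of the members of one group. It is a polynomial in that group's elementary errors, of which there are at most $Nm^C$. Let $Y_k$ be its value when the first $k$ errors, in order of generation, take their actual values and the others are set to zero. Then $Y_0=0$.

Given the earlier randomness, the $k$-th error comes from rounding a fixed point. As a function of this error, $Y_k$ is a polynomial that equals $Y_{k-1}$ at zero and is bounded by $E'$ on the disc of radius $2K$. Lemma 2 gives
$$\|\mathbb EY_k-\mathbb EY_{k-1}\|\le C2^{-K}E'.$$
Since $N\le2n$, summing over $k$ gives $\|\mathbb EY\|\le E'/n$ once $K\ge C\log n$.

The $J$ groups are independent, and each has $\|Y\|\le E'$. Using $1/J=Nm/(2n)$, we conclude that
$$\mathbb E\|\widetilde\beta_{\rm HE}-\widetilde\beta\|^2\le E'^2\Big(\frac1J+\frac1{n^2}\Big)\le\frac1{mn}.$$
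Each iteration has multiplicative depth $O(\log\log n)$, and $1/m\le\theta^2$. We have proved the following.

**Theorem 5:** *Assume the hypotheses of Theorem 2, with the polynomial from (3). Suppose that $N/2$ divides $B$, and that*
$$K\ge C\log n,\qquad\Delta\ge HKN^2m^C,\qquad q_0\ge C\Delta B.$$
*For every key with slot bound $H$, HEAAN with the operations of Section IV-B evaluates Algorithm 1 so that $\widetilde\beta_{\rm HE}$ satisfies (18). It uses $O(\kappa\log n\log\log n)$ levels of $\log_2\Delta$ bits each, and no bootstrapping.*

*Remark 3:* Fix $R,\kappa,d$ and the security level. Take $\theta=1/\log n$, $K=O(\log n)$ and $m$ polylogarithmic in $n$. The usual keys have $H=N^{O(1)}$. The parameter rule in [5] requires $N$ to be at least a constant times $\log Q$, and it is met by some $N=O(\log^2n)$. Theorem 5 then gives an asymptotically efficient estimator with
$$\log_2\Delta=O(\log\log n).$$
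By comparison, a worst-case analysis must allow the same error vector to be added to every member, and so needs $\Delta$ of order at least $\sqrt n$. In Theorem 5, only the bottom modulus, which holds the final sum, has $\Theta(\log n)$ bits.

## V. CONCLUSIONS

For logistic regression on regular data, complex weights make the bias of an ensemble member exponentially small. In a fixed model, they extend the range of efficient averaging from $B=o(\sqrt n)$ to $B=o(n/\log n)$. The required size $\Theta(\kappa\log n)$ is optimal for additive ensembles in fixed dimension and in the stated range of $\kappa$. With Gaussian rounding, the same mean value property cancels the bias caused by the errors of HEAAN.

Several questions remain. We do not know whether the term $\kappa d$ in (10) is necessary when $d$ is much larger than $\log n$. Theorem 3 reduces the average number of iterations but not the maximum, and we have not combined it with Theorem 5. The argument needs analyticity, so it does not cover the hinge loss. Finally, the dependence on $R$, $\theta$ and $N$ is crude, and experiments are needed to find the dataset sizes at which the method becomes advantageous.
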